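# A short proof of the prediction error formulas for regression on a unit root process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ing and Sin showed that, when the regressor has a unit root, least squares estimation adds $2\sigma^2\log n$ to the accumulated prediction error (APE) and $2\sigma^2/n$ to the final prediction error (FPE). We give short, self-contained proofs of both formulas. One inequality for block sums supplies all the lower bounds needed for Fisher's information. The APE formula then follows by a summation by parts, and the FPE constant by Brownian scaling. No law of the iterated logarithm is used, and neither formula is needed to prove the other. The original rate condition on the moving average coefficients turns out to be unnecessary.

## 1. Introduction

Let the observations follow the model

$$
y_t=\beta x_{t-1}+\varepsilon_t,\qquad x_t=x_{t-1}+\sum_{j=0}^{t-1}c_j\omega_{t-j},\qquad x_0=0, \tag{1.1}
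$$

where $\sum_{j\ge0}|c_j|<\infty$ and $\theta=\sum_{j\ge0}c_j\ne0$. The $\omega_t$ are independent, with mean zero and variance $\sigma_\omega^2>0$. Each $\varepsilon_t$ has mean zero and variance $\sigma^2>0$, and is independent of the past $\mathcal F_{t-1}=\sigma(\varepsilon_s,\omega_s:s<t)$. (Ing and Sin [8] list independence from earlier $\varepsilon$'s and from earlier $\omega$'s separately. The joint form is implicit in their use of martingale theorems.) With $S_t=\omega_1+\dots+\omega_t$, and $S_t=0$ for $t\le0$, we have

$$
x_t=\sum_{j\ge0}c_jS_{t-j}. \tag{1.2}
$$

Put

$$
A_n=\sum_{t<n}x_t^2,\qquad M_n=\sum_{t<n}x_t\varepsilon_{t+1}.
$$

The least squares estimate is $\hat\beta_n=\beta+M_n/A_n$. The predictor $\hat y_{n+1}=x_n\hat\beta_n$ has error

$$
y_{n+1}-\hat y_{n+1}=\varepsilon_{n+1}-e_n,\qquad e_n=x_n(\hat\beta_n-\beta)=\frac{x_nM_n}{A_n}. \tag{1.3}
$$

We set $0/0=0$. By Lemmas 2 and 5 below, the value given to $\hat\beta_n$ when $A_n=0$ does not affect the results.

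The main results of [8] concern the APE of Rissanen [12] and the FPE of Akaike [1]. They are

$$
\sum_{i=2}^n(y_i-\hat y_i)^2=\sum_{i=2}^n\varepsilon_i^2+2\sigma^2\log n+o(\log n)\quad\text{a.s.} \tag{1.4}
$$

and

$$
E(y_{n+1}-\hat y_{n+1})^2=\sigma^2+\frac{2\sigma^2}{n}+o\Big(\frac1n\Big). \tag{1.5}
$$

For the random walk model, these are due to Wei [14] and Ing [6], respectively. Related results for autoregressions appear in [7, 9, 11].

The proof of (1.4) in [8] combines four results: a strong law for the squares of a linear process, the law of the iterated logarithm, a lower iterated logarithm law for $\sum S_t^2$, and Wei's general theorem on the APE ([14], Theorem 3). The constant in (1.5) is then deduced from (1.4). Both formulas are obtained under the further condition

$$
\sum_{j\ge k}|c_j|=O(k^{-1}). \tag{1.6}
$$

We use neither these four results nor (1.6). Apart from textbook convergence theorems, our tools are Lyapunov's central limit theorem, Itô's formula, and Burkholder's inequality [3]. The last states that, for martingale differences $d_t$ and $p>1$,

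$$
E\Big|\sum_{t\le n}d_t\Big|^p\le K_p\,E\Big(\sum_{t\le n}d_t^2\Big)^{p/2}. \tag{1.7}
$$

Section 2 proves (1.4), and Section 3 proves (1.5). Theorem 1, Theorem 2 and Corollary 1 contain the results with the same names in [8]. Throughout, $K$ is a finite constant that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm.

## 2. The asymptotic form of the APE

We begin with a lower bound for $A_n$ that serves both sections. By (1.1),

$$
x_1+\dots+x_t=\sum_{j=0}^{t-1}g_j\omega_{t-j},\qquad g_j=\sum_{i=0}^j(c_0+\dots+c_i)\sim\theta j. \tag{2.1}
$$

Hence $s_m^2=\sum_{j=0}^{m-1}g_j^2\sim\theta^2m^3/3$. For $m$ large enough that $s_m>0$, define

$$
U_{t,m}=\frac1{s_m}\sum_{j=0}^{m-1}g_j\omega_{t-j},\qquad
\psi_m(u)=\sup_{t\ge m,\ z\in\mathbb R}P(|U_{t,m}-z|\le u).
$$

**Lemma 1.** *If $k$ is a positive integer with $km<n$, then for every $u>0$,*

$$
P(A_n\le u^2s_m^2/m)\le\psi_m(u)^k. \tag{2.2}
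$$

*Proof.* For $1\le i\le k$, let $T_i$ be the sum of the $x_t$ over $(i-1)m<t\le im$. The Cauchy–Schwarz inequality gives $T_i^2\le mA_n$, so the event in (2.2) forces $|T_i|\le us_m$ for every $i$.

By (2.1), the variables $T_1,\dots,T_{i-1}$ and $T_i/s_m-U_{im,m}$ are functions of $\omega_1,\dots,\omega_{(i-1)m}$, while $U_{im,m}$ is independent of these $\omega$'s. Given them, the event $|T_i|\le us_m$ therefore has probability at most $\psi_m(u)$. Conditioning successively for $i=k,\dots,1$ gives (2.2). □

**Remark 1.** Successive conditioning is used in [6] and [8] to bound negative moments of $A_n$. There it is applied to widely spaced values of $x_t$, which are then recombined by a rearrangement and a convexity argument. A block sum already has the right order of magnitude, so those steps disappear. A related use of blocks is the small-ball method of Simchowitz et al. [13].

**Lemma 2.** *If $\sup_tE|\omega_t|^\alpha<\infty$ for some $\alpha>2$, then almost surely*

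$$
\log A_n\sim2\log n\qquad\text{and}\qquad x_n^2/A_n\to0.
$$

*Proof.* Fix $0<\delta<1/4$. The series $\sum_t\omega_t/t^{1/2+\delta}$ has summable variances and so converges a.s. Kronecker's lemma gives $S_n=o(n^{1/2+\delta})$, and then (1.2) gives

$$
x_n^2=O(n^{1+2\delta}),\qquad A_n=O(n^{2+2\delta})\quad\text{a.s.} \tag{2.3}
$$

Next, $\sum_{j<m}|g_j/s_m|^\alpha=O(m^{1-\alpha/2})\to0$. By Lyapunov's theorem, for any choice of $t=t(m)$, the distribution function of $U_{t,m}$ converges uniformly to that of $N(0,\sigma_\omega^2)$. This law gives mass less than $0.7$ to every interval of length $2\sigma_\omega$. Thus $\psi_m(\sigma_\omega)\le3/4$ for all large $m$.

Apply Lemma 1 with $u=\sigma_\omega$, $m=\lfloor n^{1-\delta}\rfloor$ and $k=\lfloor(n-1)/m\rfloor\sim n^\delta$. The bounds $(3/4)^k$ are summable in $n$, so the Borel–Cantelli lemma yields

$$
\liminf_{n\to\infty}A_n/n^{2-2\delta}>0\quad\text{a.s.} \tag{2.4}
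$$

By (2.3) and (2.4), $x_n^2/A_n=O(n^{4\delta-1})\to0$. Letting $\delta\to0$ along a sequence gives $\log A_n\sim2\log n$. □

The next lemma is the martingale strong law of Chow [5]. We include its short proof.

**Lemma 3.** *Let $1<p\le2$. Let $u_t$ and $\xi_t$ be $\mathcal F_t$-measurable, with $E(\xi_{t+1}\mid\mathcal F_t)=0$ and $E(|\xi_{t+1}|^p\mid\mathcal F_t)\le K$. Put $V_n=1+\sum_{t<n}|u_t|^p$. Then*

$$
\sum_{t<n}u_t\xi_{t+1}=o(V_n)+O(1)\quad\text{a.s.}
$$

*Proof.* Since $\sum_t|u_t|^p/V_{t+1}^p\le\int_1^\infty v^{-p}\,dv$, the martingale differences $d_t=u_t\xi_{t+1}/V_{t+1}$ satisfy $\sum_tE|d_t|^p<\infty$. By (1.7) and $p\le2$, their partial sums are bounded in $L^p$, and hence converge a.s. Apply Kronecker's lemma where $V_n\to\infty$, and Abel's test where $V_n$ is bounded. □

**Theorem 1.** *In model (1.1), suppose that $\sup_tE(|\varepsilon_t|^\alpha+|\omega_t|^\alpha)<\infty$ for some $\alpha>2$. Then*

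$$
\sum_{t<n}e_t^2=2\sigma^2\log n+o(\log n)\quad\text{a.s.}, \tag{2.5}
$$

*and (1.4) holds.*

*Proof.* All limits in this proof are almost sure. Put

$$
h_t=\frac{x_t^2}{A_{t+1}},\qquad Q_t=\frac{M_t^2}{A_t},\qquad L_n=\sum_{t<n}h_t,\qquad C_n=\sum_{t<n}h_tQ_t=\sum_{t<n}(1-h_t)e_t^2.
$$

Here $0\le h_t\le1$, and $h_t\to0$ by Lemma 2. Once $A_t>0$, we have $\log A_{t+1}-\log A_t=-\log(1-h_t)$. Therefore

$$
L_n\sim\log A_n\sim2\log n. \tag{2.6}
$$

Squaring $M_{t+1}=M_t+x_t\varepsilon_{t+1}$ and dividing by $A_{t+1}$ gives

$$
Q_{t+1}=(1-h_t)Q_t+h_t\varepsilon_{t+1}^2+2(1-h_t)e_t\varepsilon_{t+1}.
$$

This also holds when $A_t=0$, since then $M_t=0$. Summing over $t<n$, we get

$$
C_n+Q_n=\sigma^2L_n+\sum_{t<n}h_t(\varepsilon_{t+1}^2-\sigma^2)+2\sum_{t<n}(1-h_t)e_t\varepsilon_{t+1}. \tag{2.7}
$$

By Lemma 3 with $p=\min(\alpha/2,2)$, the first sum is $o(L_n)$. By Lemma 3 with $p=2$, the second is $o(C_n)+O(1)$. As $Q_n\ge0$, it follows that

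$$
C_n+Q_n\sim\sigma^2L_n. \tag{2.8}
$$

We now remove $Q_n$ without estimating it. Since $A_{t+1}-A_t=A_{t+1}h_t=x_t^2$,

$$
A_{t+1}C_{t+1}-A_tC_t=x_t^2(C_t+Q_t),\qquad A_{t+1}L_{t+1}-A_tL_t=x_t^2(L_t+1).
$$

Summing these identities and dividing, we obtain

$$
\frac{C_n}{L_n}=\frac{\sum_{t<n}x_t^2(C_t+Q_t)}{\sum_{t<n}x_t^2(L_t+1)}. \tag{2.9}
$$

The right side is a weighted mean of the ratios $(C_t+Q_t)/(L_t+1)$. These tend to $\sigma^2$ by (2.8), and the total weight tends to infinity. Thus $C_n/L_n\to\sigma^2$. Together with (2.6) and $h_t\to0$, this proves (2.5).

Finally, Lemma 3 and (2.5) give $\sum_{t<n}e_t\varepsilon_{t+1}=o(\log n)$. Squaring and summing (1.3) now gives (1.4). □

**Remark 2.** The decomposition (2.7) goes back to Lai and Wei [10] and Wei [14]. The usual way to finish is to invoke a separate almost sure estimate of Wei, $Q_n=o(\log A_n)$; see, for example, the proof of Lemma 2.2 in Bercu, Cénac and Fayolle [2]. Identity (2.9) replaces that estimate. It is a discrete form of the classical calculus argument that $f+f'\to\ell$ implies $f\to\ell$, with $A_n$ as the integrating factor.

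## 3. The asymptotic form of the FPE

The limit in this section is taken under the assumption that

$$
\text{the pairs }(\varepsilon_t,\omega_t)\text{ are independent, and }E(\varepsilon_t\omega_t)=\pi\text{ for all }t. \tag{3.1}
$$

Independence of the pairs is implicit in the joint central limit theorem behind formula (3.1) of [8]. Without it one could take $\varepsilon_t=\omega_{t+1}$, for which $\pi=0$ although the two partial sums are perfectly correlated in the limit.

Let $(X,B)$ be a centered, possibly degenerate, bivariate Brownian motion with $EX(1)^2=\theta^2\sigma_\omega^2$, $EB(1)^2=\sigma^2$ and $EX(1)B(1)=\theta\pi$. For $s>0$, define

$$
\mu(s)=\int_0^sX\,dB,\qquad a(s)=\int_0^sX(r)^2\,dr,\qquad Z(s)=\frac{X(s)\mu(s)}{a(s)}.
$$

Note that $a(s)>0$ a.s. The variable $Z(1)^2$ is the Brownian functional in formulas (3.1) and (3.3) of [8]. The following weak limit, and its proof by Riemann sums, are standard; compare Chan and Wei [4].

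**Lemma 4.** *Under (3.1) and the assumptions of Theorem 1,*

$$
\Big(\frac{x_n}{\sqrt n},\frac{M_n}{n},\frac{A_n}{n^2}\Big)\Longrightarrow\big(X(1),\mu(1),a(1)\big). \tag{3.2}
$$

*Proof.* Fix $k$ and let $t_i=\lfloor in/k\rfloor$ for $0\le i\le k$. Put $\tilde x_t=\theta S_{t_i}$ for $t_i\le t<t_{i+1}$, and $\tilde x_n=\theta S_n$. By (1.2) and dominated convergence,

$$
\max_{t\le n}\|x_t-\theta S_t\|_2\le\sigma_\omega\sum_j|c_j|\min(j,n)^{1/2}=o(\sqrt n).
$$

Hence $D=n^{-1/2}\max_{t\le n}\|x_t-\tilde x_t\|_2\le|\theta|\sigma_\omega k^{-1/2}+o(1)$.

Replacing $x_t$ by $\tilde x_t$ changes each coordinate on the left of (3.2) by at most $KD$ in $L^1$, where $K$ depends on neither $n$ nor $k$. For the second coordinate, this follows from the orthogonality of martingale differences. For the third, it follows from the Cauchy–Schwarz inequality and $\|x_t+\tilde x_t\|_2\le K\sqrt n$.

Write $X_i=\theta S_{t_i}/\sqrt n$ and $B_i=(\varepsilon_1+\dots+\varepsilon_{t_i})/\sqrt n$. After the replacement, the vector is

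$$
\Big(X_k,\ \sum_{i<k}X_i(B_{i+1}-B_i),\ \sum_{i<k}X_i^2\,\frac{t_{i+1}-t_i}{n}\Big).
$$

Lyapunov's theorem, applied to the $k$ independent blocks, shows that $(X_i,B_i)_{i\le k}$ converges in law to $(X(i/k),B(i/k))_{i\le k}$. So the displayed vector converges in law to the vector formed by $X(1)$ and the left Riemann sums of mesh $1/k$ for $\mu(1)$ and $a(1)$. These sums converge in probability to the integrals as $k\to\infty$. To obtain (3.2), test against a bounded Lipschitz function, let $n\to\infty$, and then let $k\to\infty$. □

To pass to expectations we use the smoothness condition (3.4) of [8]. It asks for constants $K_0,\kappa,\iota>0$ such that the distribution function $G$ of every finite sum $\sum_jb_j\omega_j$ with $\sum_jb_j^2=1$ satisfies

$$
|G(v)-G(w)|\le K_0|v-w|^\kappa\qquad\text{whenever }|v-w|\le\iota. \tag{3.3}
$$

**Lemma 5.** *Suppose that (3.3) holds and that $\sup_tE(|\varepsilon_t|^q+|\omega_t|^q)<\infty$ for some $q\ge2$. Then, for every $r>0$, as $n\to\infty$,*

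$$
\|x_n/\sqrt n\|_q=O(1),\qquad\|M_n/n\|_q=O(1),\qquad E(n^2/A_n)^r=O(1).
$$

*Proof.* By (1.7) and Minkowski's inequality, martingale differences satisfy $\|\sum d_t\|_q^2\le K\sum\|d_t\|_q^2$. Thus $\|S_t\|_q\le K\sqrt t$, and (1.2) gives $\|x_t\|_q\le K\sqrt t$. Since $\|x_t\varepsilon_{t+1}\|_q=\|x_t\|_q\|\varepsilon_{t+1}\|_q$, the same inequality gives $\|M_n\|_q\le Kn$.

Condition (3.3) and the trivial bound $\psi_m\le1$ imply $\psi_m(u)\le Ku^\kappa$ for all $u>0$, uniformly in $m$. Fix an integer $k>2r/\kappa$ and take $m=\lfloor(n-1)/k\rfloor$, so that $s_m^2/m\sim\theta^2n^2/(3k^2)$. For all large $n$, Lemma 1 gives

$$
P(A_n\le vn^2)\le Kv^{k\kappa/2}\qquad\text{for every }v>0.
$$

As $k\kappa/2>r$, integrating this tail bound proves the last claim. □

These lemmas are combined by uniform integrability, as in [6, 8].

**Theorem 2.** *In model (1.1), suppose that (3.3) holds and that $\sup_tE(|\varepsilon_t|^q+|\omega_t|^q)<\infty$ for some $q>4$. Then $E|\sqrt n\,e_n|^p=O(1)$ for every $2<p<q/2$. If (3.1) also holds, then*

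$$
\lim_{n\to\infty}nEe_n^2=EZ(1)^2<\infty. \tag{3.4}
$$

*Proof.* Write

$$
\sqrt n\,e_n=\frac{x_n}{\sqrt n}\cdot\frac{M_n}{n}\cdot\frac{n^2}{A_n}.
$$

The moment bound follows from Lemma 5 and Hölder's inequality with $1/p=2/q+1/r$. The variables $ne_n^2$, for large $n$, are therefore uniformly integrable. Under (3.1), they converge in law to $Z(1)^2$ by Lemma 4, which proves (3.4). □

It remains to evaluate the limit.

**Corollary 1.** *Under all the assumptions of Theorem 2, $nEe_n^2\to2\sigma^2$, and (1.5) holds.*

*Proof.* Itô's formula for $\mu^2/a$ on $[1,2]$ reads

$$
\int_1^2Z(s)^2\,ds+\frac{\mu(2)^2}{a(2)}-\frac{\mu(1)^2}{a(1)}=\sigma^2\log\frac{a(2)}{a(1)}+2\int_1^2Z\,dB. \tag{3.5}
$$

Lemmas 4 and 5 and Fatou's lemma show that $\mu(1)^4$ and $a(1)^{-2}$ are integrable, and clearly so is $a(1)$. Hence $\mu(1)^2/a(1)$ and $\log a(1)$ are integrable.

By Brownian scaling, $(X(s),\mu(s),a(s))$ has the same law as $(\sqrt s\,X(1),s\mu(1),s^2a(1))$. Consequently,

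$$
EZ(s)^2=\frac{EZ(1)^2}{s},\qquad E\frac{\mu(2)^2}{a(2)}=E\frac{\mu(1)^2}{a(1)},\qquad E\log\frac{a(2)}{a(1)}=2\log2.
$$

In particular $E\int_1^2Z(s)^2\,ds<\infty$, so the stochastic integral in (3.5) has mean zero. Taking expectations in (3.5) leaves

$$
EZ(1)^2\,\log2=2\sigma^2\log2.
$$

By (3.4), $nEe_n^2\to2\sigma^2$. Since $\varepsilon_{n+1}$ is independent of $e_n$, (1.3) gives (1.5). □

Identity (3.5) is the continuous time version of (2.7), which explains why the APE and the FPE have the same constant. In both cases it is $\sigma^2$ times the growth exponent of Fisher's information, and that exponent is $2$. The proof also explains the observation in [8] that the constant does not depend on $\pi$. The law of $\mu(s)^2/a(s)$ may depend on $\pi$, but it does not depend on $s$, so the two boundary terms in (3.5) cancel in expectation.
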